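# Price of Precision for MatDot Codes with Random Inputs: A Phase Transition in the Matrix Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** MatDot codes distribute the product of a $\lambda\times pw$ matrix $U$ and a $pw\times\lambda$ matrix $V$ among $N$ servers. Each server receives a $1/p$ fraction of both matrices, and any $2p-1$ answers suffice. Approximate MatDot (AMD) codes lower the recovery threshold to $p$. Wang, Jia and Jafar showed that this multiplies the required precision by $p$, assuming that the unknown coefficients in the answers are independent scalars. We ask what the price of precision is when the decoder may use the fact that each answer is a matrix product. We consider thresholds $p\le R\le 2p-2$ with $R<N$, bounded real inputs with a probability density, and decoders of unrestricted complexity. Error is measured in probability, in the high precision limit. The answer depends on the sign of $\Delta=2\lambda(R-p)-w(R-1)$. If $\Delta<0$, the servers need exactly $R/(R-p+1)$ digits per digit of the product, even with the best decoder. If $\Delta>0$, the price disappears: ordinary MatDot codes, with any distinct evaluation points, determine almost every product from any $R$ answers. For square matrices, $p+1$ answers suffice. If $\Delta=0$, we show only that exact answers leave finitely many candidates. The main step is a dimension bound for rank deficient block Hankel matrices.

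## I. Introduction

In coded distributed matrix multiplication (CDMM), each of $N$ servers multiplies a coded share of $U$ by a coded share of $V$. A user must recover $UV$ from any $R$ answers, and $R$ is called the *recovery threshold*. With the inner dimension split into $p$ blocks, MatDot codes [1] achieve $R=2p-1$. This is optimal when encoding and decoding are linear and recovery is exact [2].

Numerical precision can be traded for a smaller threshold. Tang et al. [3] obtain such a tradeoff for matrices with bounded integer entries. The AMD codes of Jeong et al. [4] reach $R=p$ over the reals by using very small evaluation points. Wang, Jia and Jafar [5] study AMD codes in a Generalized Degrees of Freedom (GDoF) framework. They find that a product with $\nu$ correct digits needs uploads with $p\nu$ digits, which cancels the saving from partitioning.

The converse in [5] treats the coefficients of the product polynomial as independent scalars, a limitation that its authors point out. The coefficients are in fact matrices built from the same inputs, and every answer has rank at most the block width $w$. This suggests our question: *for which matrix dimensions is the price of precision inherent in the answers, and for which can a better decoder avoid it?*

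We answer it for inputs with a density and decoders of unrestricted complexity, for all dimensions off the boundary $\Delta=0$. At $R=p$, the bound of [5] holds for all dimensions. One more answer can change the picture completely. For $p\ge3$ and $R=p+1<N$, the precision must be multiplied by $(p+1)/2$ if the inner dimension $pw$ exceeds $2\lambda$. If $pw<2\lambda$, no increase is needed in the GDoF sense.

The closest earlier use of rank deficiency that we know is by Jia and Jafar [6]. They compute the entropy of a random matrix product and show that the download capacity of secure batch multiplication depends on the matrix dimensions. The geometry of matrix polynomials of bounded rank and degree is described in [7]. Dimension counting is a standard route to identifiability, as in bilinear inverse problems [8]. In particular, a point on a $d$-dimensional variety is identified by $d+1$ measurements chosen generically from a suitable irreducible family [9]. Such results do not apply here, because the $\lambda^2$ entries of an answer share one evaluation point and can be highly redundant.

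*Notation:* $(a)^+=\max(a,0)$. The coefficient of $x^k$ in $P$ is $[x^k]P$, and $\|\cdot\|$ is the Euclidean norm of all entries and coefficients. The polynomial part of a Laurent series in $1/x$ is $\operatorname{pp}(\cdot)$. A property holds for *generic* inputs if it holds outside the zero set of a nonzero polynomial. It then holds with probability one under any density.

## II. Preliminaries

### A. MatDot Codes [1]

Let $p\ge2$. Split $U$ into column blocks $U_1,\dots,U_p\in\mathbb R^{\lambda\times w}$ and $V$ into row blocks $V_1,\dots,V_p\in\mathbb R^{w\times\lambda}$. Define
$$
F(x)=\sum_{j=1}^pU_jx^{j-1},\qquad G(x)=\sum_{j=1}^pV_jx^{p-j},\qquad P=FG .
$$
Server $i$ receives $F(\alpha_i)$ and $G(\alpha_i)$ and returns $P(\alpha_i)$, where $\alpha_1,\dots,\alpha_N$ are distinct reals. Since $\deg P\le2p-2$ and $UV=[x^{p-1}]P$, any $2p-1$ answers suffice.

We write the input as $z=(F,G)\in\mathbb R^n$, where $n=2p\lambda w$. We write $P_z$ when the dependence on $z$ matters. For every invertible constant $w\times w$ matrix $C$, the input
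$$
(FC,\;C^{-1}G) \tag{1}
$$
has the same product polynomial as $(F,G)$. We call such inputs *equivalent*.

### B. Approximate Computation [4], [5]

Numbers are written in a base $B\to\infty$, and the evaluation points are
$$
\alpha_i=B^{-\delta}\bar\alpha_i ,
$$
where the $\bar\alpha_i$ are fixed and distinct. The case $\delta=0$ is an ordinary MatDot code, and $\delta>0$ is an AMD code. The two uploads carry $\nu_f$ and $\nu_g$ digits. As in [5], the answers carry $\nu_y$ digits, where $0\le\nu_y\le\min(\nu_f,\nu_g)$.

For $R=p$, with the coefficients of $P$ modeled as independent scalars, [5] bounds the precision $\nu$ of the recovered product by
$$
\nu\le\big(\min(\nu_y,p\delta)-(p-1)\delta\big)^+ . \tag{2}
$$

## III. The Price of Precision under Optimal Decoding

### A. GDoF Framework

All parameters other than $B$ are fixed. The input $z$ has a probability density supported in a compact box $K$, and its entries need not be independent. After the magnitudes are normalized, the truncated answers satisfy
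$$
Y_i\in B^{-\nu_y}\mathbb Z^{\lambda\times\lambda},\qquad \|Y_i-P(\alpha_i)\|\le c_0B^{-\nu_y} \tag{3}
$$
for a constant $c_0$. We use nothing else about the rounding.

A decoder for a set $S$ of servers is any map from $(Y_i)_{i\in S}$ to an estimate $\hat Z$. Precision $\nu$ is *achievable* at threshold $R$ if every set of $R$ servers has decoders for which $B^\nu\|\hat Z-UV\|$ is bounded in probability as $B\to\infty$. Let $\nu^*$ be the supremum of the achievable precisions.

The *price of precision* is the least ratio $\nu_y/\nu$, over all $\delta\ge0$, at which a given $\nu>0$ is achievable.

### B. Dimensional Analysis: The Sign of $2\lambda(R-p)-w(R-1)$

Throughout, assume that
$$
p\le R\le2p-2,\qquad N>R,
$$
and set
$$
r=R-p,\qquad \Delta=2\lambda r-w(R-1).
$$
We first describe what exact answers reveal.

**Theorem 1.** *Fix any distinct real evaluation points. For generic inputs, the exact answers $P(\alpha_i)$ have the following properties.*

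1. *If $\Delta>0$, any $R$ answers determine the input up to equivalence, and hence determine $UV$.*
2. *If $\Delta=0$, any $R$ answers are consistent with only finitely many values of $UV$.*
3. *If $\Delta<0$, there is a set of $R$ servers, not depending on the input, whose answers are consistent with infinitely many values of $UV$.*

The same boundary governs the precision.

**Theorem 2.** *In the framework of Section III-A, for every $\delta\ge0$ and all distinct $\bar\alpha_i$,*
$$
\nu^*=\begin{cases}
\big(\nu_y-(p-1)\delta\big)^+, & \Delta>0,\\[3pt]
\min\Big\{\big(\nu_y-(p-1)\delta\big)^+,\ (R-p+1)\delta\Big\}, & \Delta<0 .
\end{cases} \tag{4}
$$
*In both cases $\nu^*$ is achievable, and for every $\nu>\nu^*$ there is a set of $R$ servers for which all decoders satisfy*
$$
\Pr\big(\|\hat Z-UV\|\le B^{-\nu}\big)\to0 .
$$
*If $\Delta=0$, then $\nu^*$ lies between the two expressions in (4).*

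For a target precision $\nu$, the best choice is $\delta=0$ when $\Delta>0$ and $\delta=\nu/(R-p+1)$ when $\Delta<0$. Therefore
$$
\text{price of precision}=\begin{cases}1,&\Delta>0,\\[2pt] \dfrac{R}{R-p+1},&\Delta<0.\end{cases} \tag{5}
$$

Both theorems are proved in Section VII. Here we explain informally where $\Delta$ comes from, taking $w<\lambda$.

An answer of rank $w$ reveals its two factors up to an unknown $w\times w$ change of basis. A change of basis common to all servers is harmless, by (1). This leaves $(R-1)w^2$ unknowns. The $R$ left factors must lie on a polynomial of degree at most $p-1$, which imposes $r\lambda w$ conditions. The right factors impose as many again. The number of conditions minus the number of unknowns is $w\Delta$.

This count is not a proof, because a specially structured change of basis is subject to fewer conditions. The number of independent conditions is $\lambda$ times the sum of the ranks of two block Hankel matrices. The main step is to show that these ranks can drop only on sets of correspondingly small dimension.

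## IV. Observations

**The bound at $R=p$ needs no independence assumption.** Here $\Delta=-w(p-1)<0$, and (4) equals the right side of (2). So the price $p$ found in [5] is exact for all dimensions, even with the best decoder. Our converse also covers the mean absolute error criterion of [5], by Markov's inequality.

**The generic recovery threshold depends on the dimensions.** Let $N\ge2p-1$. If $w\ge\lambda$, then $\Delta<0$ for all $R\le2p-2$, and the threshold remains $2p-1$. If $w<\lambda$, then $\Delta=(2\lambda-w)(R-\theta)$, where
$$
\theta=p+\frac{(p-1)w}{2\lambda-w}.
$$
For generic inputs, the threshold is thus $\lceil\theta\rceil$ when $\theta$ is not an integer. It is $\theta$ or $\theta+1$ otherwise.

**Square matrices need only $p+1$ answers.** If $\lambda=pw$, then $p<\theta<p+1$. This is the shape considered in [4]. For random inputs, the nearly twofold gain in threshold is therefore available at the upload cost of MatDot codes, as Table I shows.

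| | Repetition | AMD | MatDot, linear decoder | MatDot, optimal decoder |
|---|---|---|---|---|
| Recovery threshold | $1$ | $p$ | $2p-1$ | $p+1$ |
| Upload per server | $\nu$ | $\nu$ | $\nu/p$ | $\nu/p$ |
| Total download | $\nu$ | $p^2\nu$ | $(2p-1)\nu$ | $(p+1)\nu$ |
| Bounded inputs covered | all | all | all | almost all |

*Table I: Relative costs for square matrices. The costs of the first three schemes are from [5]. Decoding cost is not shown.*

**Exceptional inputs exist.** For a set $S$ of $R\le2p-2$ servers, factor $\Pi=\prod_{i\in S}(x-\alpha_i)$ into two polynomials of degree at most $p-1$. Put them in the $(1,1)$ entries of $F$ and $G$, with zeros elsewhere. The answers from $S$ vanish, while $(UV)_{11}=[x^{p-1}]\Pi$. This coefficient is nonzero for some $S$, since the polynomials $\Pi$ span all polynomials of degree at most $R$. So Theorem 1 does not lower the worst case threshold.

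**There is an explicit decoder when $\lambda\ge pw$.** Take exact answers from servers $1,\dots,p+1$, for a generic input. Lagrange interpolation gives known nonzero scalars $\ell_i$ with
$$
F(\alpha_{p+1})=\sum_{i\le p}\ell_iF(\alpha_i).
$$
Let $A_i$ consist of the first $w$ columns of $P(\alpha_i)$, and let $C$ consist of the first $w$ columns of $G(\alpha_{p+1})$. The top $pw$ rows of $[A_1,\dots,A_p]$ form an invertible matrix. Hence the system $A_{p+1}=\sum_{i\le p}A_iM_i$ has a unique solution, and this solution satisfies $A_iM_i=\ell_iF(\alpha_i)C$.

The user thus obtains $F(\alpha_i)C$ for $i\le p$, and then $C^{-1}G(\alpha_i)$ from the top $w$ rows of $P(\alpha_i)$. It can now compute the $2p-1-R$ missing answers and decode as usual. With schoolbook arithmetic the cost is
$$
O\big((pw)^3+(2p-1-R)\lambda^2w+p\lambda^2\big).
$$
This is much less than the cost $p\lambda^2w$ of direct multiplication when $pw\ll\lambda$, $2p-1-R\ll p$ and $w\gg1$. For square matrices it gives no computational saving.

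## V. An Example

Let $p=3$, $w=1$ and $R=4$, so that $\Delta=2\lambda-3$. The shape $\lambda=1$ is the one simulated in [5], and by (5) its price at this threshold is $2$. For $\lambda=2$ the price is $1$.

Uniqueness for $\lambda=2$ can be checked by hand. Take the points $-1,0,1,2$, which are the roots of $\Pi=x^4-2x^3-x^2+2x$. Let
$$
F=\begin{bmatrix}1\\x^2\end{bmatrix},\qquad G=\begin{bmatrix}x&x^2+1\end{bmatrix},\qquad P=\begin{bmatrix}x&x^2+1\\x^3&x^4+x^2\end{bmatrix}.
$$
The matrix polynomials of degree at most $4$ with the same four values are $P+\Pi Q$, where $Q$ is constant. Their coefficient of $x^2$ is $UV-Q$, so interpolation alone says nothing about $UV$. However, a valid product polynomial has determinant zero, which requires
$$
xQ_{22}+(x^4+x^2)Q_{11}-(x^2+1)Q_{21}-x^3Q_{12}+\Pi\det Q=0 .
$$
The five polynomials in this equation are linearly independent. Hence $Q=0$.

## VI. Conclusion

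For random inputs with $\Delta\ne0$, the dependence among the coefficients of the product polynomial either removes the price of precision or leaves it unchanged.

The result has several limitations. It concerns MatDot codes with points $B^{-\delta}\bar\alpha_i$ and answers of the form (3), and it is not a converse for other encodings. It is information theoretic, and we do not give an efficient decoder for the whole region $\Delta>0$. In that region the error constant depends on the input, so we claim no matching bound on the mean absolute error. The constants also depend on the dimensions and the evaluation points, and they may matter at machine precision. Finally, on the boundary $\Delta=0$ we have not determined when the finite list has a single member.

## VII. Appendix

### A. Block Hankel Equations

For a tuple $\mathbf H=(H_0,\dots,H_{R-2})$ of $w\times w$ matrices and for $a+b=R$, let
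$$
\mathcal H_{a,b}=[H_{i+j}]_{0\le i<a,\ 0\le j<b}.
$$
Let $\vec F$ be the block row of coefficients of $F$, and $\vec G$ the block column of coefficients of $G$, both in order of increasing degree. Achievability and converse both rest on the system
$$
\vec F\,\mathcal H_{p,r}=0,\qquad \mathcal H_{r,p}\,\vec G=0 . \tag{6}
$$

To see its meaning, let $\Pi$ be a monic polynomial of degree $R$, and let $T$ be a $w\times w$ matrix polynomial of degree less than $R$. Expand
$$
T/\Pi=\sum_{j\ge0}H_jx^{-j-1}.
$$
The map $T\mapsto(\mathbf H,H_{R-1})$ is a linear bijection, and $T$ is constant exactly when $\mathbf H=0$.

The remainder $FT\bmod\Pi$ has degree at most $p-1$ exactly when the coefficients of $x^{-1},\dots,x^{-r}$ in $FT/\Pi$ vanish. This is the first equation in (6). In the same way, the second equation says that $TG\bmod\Pi$ has degree at most $p-1$.

**Lemma 1.** *Let $\mathcal W$ be the set of complex triples $(\mathbf H,F,G)$ that satisfy (6) with $\mathbf H\ne0$. If $\Delta\ge0$, then $\dim\mathcal W\le n$. If $\Delta>0$, then $\dim\mathcal W<n$.*

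*Proof.* The hypothesis $\Delta\ge0$ gives $r\ge1$. Also $p-r\ge2$, so $R\ge4$. Put
$$
c=\operatorname{rank}\mathcal H_{p,r}+\operatorname{rank}\mathcal H_{r,p}.
$$
For fixed $\mathbf H$, the solutions $(F,G)$ of (6) form a space of dimension $n-\lambda c$. Every $H_j$ appears in $\mathcal H_{p,r}$, so $c\ge1$ when $\mathbf H\ne0$. It therefore suffices to show that the tuples $\mathbf H$ with a given value of $c$ form a set of dimension at most
$$
\frac{(R-1)w}{2r}\,c=\lambda c-\frac{\Delta c}{2r}. \tag{7}
$$

*Step 1: Ranks in terms of a splitting type.* On the complex projective line, Serre duality identifies $H^1(\mathcal O(-R))$ with the dual of the polynomials of degree at most $R-2$. Regard $H_j$ as the value of a matrix of such functionals on $x^j$. Then $\mathbf H$ is the class of an extension of vector bundles
$$
0\to\mathcal O^{w}\xrightarrow{\ \iota\ }\mathcal E\xrightarrow{\ \pi\ }\mathcal O(R)^{w}\to0 . \tag{8}
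$$
Every vector bundle on the projective line is a direct sum of line bundles [10], so $\mathcal E\cong\bigoplus_{i=1}^{2w}\mathcal O(e_i)$. From (8) we get $\sum_ie_i=Rw$ and
$$
H^1(\mathcal E(-1))=H^0(\mathcal E(-R-1))=0 .
$$
Hence $0\le e_i\le R$, and only finitely many splitting types $(e_i)$ occur.

For $1\le b\le R-1$, twist (8) by $\mathcal O(b-1-R)$. The connecting map
$$
H^0(\mathcal O(b-1))^w\to H^1(\mathcal O(b-1-R))^w
$$
is multiplication by the extension class, so its matrix is $\mathcal H_{R-b,b}$. Its kernel is $H^0(\mathcal E(b-1-R))$, of dimension $\sum_i(e_i+b-R)^+$. Its cokernel is $H^1(\mathcal E(b-1-R))$, of dimension $\sum_i(R-b-e_i)^+$.

Use the kernel for $b=r$ and the cokernel for $b=p$. With $y_i=e_i-R/2$, this gives
$$
2rw-c=\sum_i\big[(e_i-p)^++(r-e_i)^+\big]=\sum_i\Big(|y_i|-\frac{p-r}{2}\Big)^+ . \tag{9}
$$

*Step 2: Dimension of a splitting type.* Let
$$
u=\sum_{i<j}\big(|e_i-e_j|-1\big)^+ .
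$$
This is the classical expected codimension of a splitting locus (see [11]). We verify the bound that we need directly.

Fix $\mathcal E$. The maps $\iota$ lie in a space of dimension $w\sum_i(e_i+1)=(R+2)w^2$. Given $\iota$, exactness determines $\pi$ up to $GL_w$. So the exact pairs $(\iota,\pi)$ form a variety of dimension at most $(R+3)w^2$.

The group $\operatorname{Aut}\mathcal E$ acts on these pairs without changing the extension class. Its dimension is $\sum_{i,j}(e_i-e_j+1)^+=4w^2+u$. The action is free, since an automorphism fixing both maps has the form $1+\iota\varphi\pi$ with $\varphi\in\operatorname{Hom}(\mathcal O(R)^w,\mathcal O^w)=0$. The tuples $\mathbf H$ of this splitting type therefore form a set of dimension at most
$$
(R-1)w^2-u . \tag{10}
$$

*Step 3: A lower bound on $u$.* Define
$$
\psi(y)=\frac{R-1}{2r}\Big(|y|-\frac{p-r}{2}\Big)^+ .
$$
This convex function vanishes for $|y|\le1$ and equals $(R-1)/2$ at $|y|=R/2$. Comparing it with two chords, for $1/2\le|y|\le R/2$ we get
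$$
\psi(y)\le|y|-\tfrac12,\qquad \psi(y)\le\tfrac{R-1}{R-2}(|y|-1)^+\le2(|y|-1)^+ . \tag{11}
$$

Let $k_+$, $k_-$ and $k_0$ count the positive, negative and zero $y_i$, and put $k=k_++k_-$. Every nonzero $y_i$ satisfies $1/2\le|y_i|\le R/2$. Since $\sum_iy_i=0$, the pairs of opposite sign contribute to $u$ at least
$$
\frac k2\sum_i|y_i|-k_+k_-\ \ge\ \frac k2\sum_{y_i\ne0}\Big(|y_i|-\frac12\Big)\ \ge\ \frac k2\sum_i\psi(y_i).
$$
Here we used $k_+k_-\le k^2/4$ and (11). The pairs that contain a zero contribute
$$
k_0\sum_i(|y_i|-1)^+\ \ge\ \frac{k_0}2\sum_i\psi(y_i).
$$
Adding the two bounds, and using $k+k_0=2w$ and (9), gives
$$
u\ge w\sum_i\psi(y_i)=(R-1)w^2-\frac{(R-1)w}{2r}\,c .
$$
Substituting this into (10) proves (7). ∎

### B. Uniqueness

We allow $\Pi$ to have repeated roots, because the AMD evaluation points merge as $B\to\infty$.

**Lemma 2.** *Let $\Delta\ge0$, and fix a monic real polynomial $\Pi$ of degree $R$. For generic $(F,G)$:*

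*(a) The inputs $(F',G')$ with $F'G'\equiv FG\pmod\Pi$ form finitely many equivalence classes. If $\Delta>0$, they form a single class.*

*(b) If $\dot F,\dot G$ have degree at most $p-1$ and $\dot FG+F\dot G\equiv0\pmod\Pi$, then $(\dot F,\dot G)=(FC,-CG)$ for a constant matrix $C$.*

*Proof.* We work over $\mathbb C$. This suffices, since the real points of a proper complex algebraic subset lie in a proper real algebraic subset.

Because $R-1>2r$, the hypothesis $\Delta\ge0$ implies $\lambda>w$. Let $F^\circ$ denote the first $w$ rows of $F$, and $G^\circ$ the first $w$ columns of $G$. Generically, both are invertible modulo $\Pi$. All congruences below are modulo $\Pi$.

(a) The top left block gives $F'^\circ G'^\circ\equiv F^\circ G^\circ$, so $F'^\circ$ and $G'^\circ$ are invertible modulo $\Pi$. Define $T$, of degree less than $R$, by
$$
T\equiv(F^\circ)^{-1}F'^\circ\equiv G^\circ(G'^\circ)^{-1}.
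$$
The first $w$ columns and the first $w$ rows of $F'G'\equiv FG$ give
$$
F'\equiv FT,\qquad G\equiv TG' .
$$
If $T$ is constant, these congruences are equalities, and the two inputs are equivalent. Otherwise $(\mathbf H,F,G')\in\mathcal W$.

Let $\mathcal I$ be the set of all triples $(T,F,G')$ with $T$ invertible modulo $\Pi$ and $(\mathbf H,F,G')\in\mathcal W$. Since $T$ is determined by $(\mathbf H,H_{R-1})$, we have $\dim\mathcal I\le\dim\mathcal W+w^2$. Consider the map
$$
\mathcal I\to\mathbb C^n,\qquad (T,F,G')\mapsto(F,\ TG'\bmod\Pi).
$$
It is constant on the orbits $\{(TC,F,C^{-1}G'):C\in GL_w\}$, each of which has dimension $w^2$.

If $\Delta>0$, Lemma 1 shows that the image has dimension less than $n$, so a generic input is not in it. If $\Delta=0$, the fiber over a generic input is empty or has dimension at most $w^2$. It then consists of finitely many orbits, and each orbit gives one equivalence class.

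(b) Put $T\equiv(F^\circ)^{-1}\dot F^\circ$. The same block comparisons give $\dot F\equiv FT$ and $\dot G\equiv-TG$. If $T$ is constant, we are done. Otherwise $(\mathbf H,F,G)\in\mathcal W$. The nonempty fibers of the projection $\mathcal W\to\mathbb C^n$ have positive dimension, because $\mathbf H$ can be rescaled. By Lemma 1, the image has dimension less than $n$, so a generic input is not in it. ∎

Apply Lemma 2(a) to $\Pi=\prod_{i\in S}(x-\alpha_i)$ for each of the finitely many sets $S$. This proves parts 1 and 2 of Theorem 1.

### C. Achievability

Fix $S$, and let $\Pi_B=\prod_{i\in S}(x-\alpha_i)$. The decoder chooses any $z'\in K$ that is compatible with the answers under (3), and outputs its product. The true input is one such choice.

Write
$$
E=P_{z'}-P_z=E_0+\Pi_BE_1,\qquad \deg E_0<R .
$$
The polynomial $E_0(B^{-\delta}x)$ is $O(B^{-\nu_y})$ at the $R$ fixed points $\bar\alpha_i$. By interpolation,
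$$
[x^k]E_0=O(B^{k\delta-\nu_y}). \tag{12}
$$
Since $\Pi_B$ is monic with bounded coefficients, $\|E_1\|=O(\|E\|)$. Also $[x^k]\Pi_B=O(B^{-(R-k)\delta})$. Taking the coefficient of $x^{p-1}$ in $E$ gives
$$
\|\hat Z-UV\|=O\big(B^{(p-1)\delta-\nu_y}\big)+O\big(B^{-(r+1)\delta}\|E\|\big). \tag{13}
$$
Both $\|E\|$ and the error are $O(1)$. So the second expression in (4) is achievable for every value of $\Delta$.

Now let $\Delta>0$. Let $\Pi_\infty=\lim_B\Pi_B$, which is $x^R$ if $\delta>0$. Take an input $z$ that satisfies Lemma 2 for $\Pi_\infty$ and has $F^\circ(0)$ invertible. We claim that there is a constant $L(z)$ such that, for all large $B$ and all $z'\in K$,
$$
\|P_{z'}-P_z\|\le L(z)\,\big\|(P_{z'}-P_z)\bmod\Pi_B\big\| . \tag{14}
$$

Suppose not. Then there are $B_k\to\infty$ and $z_k=(F_k,G_k)\in K$ such that $D_k=P_{z_k}-P_z$ is nonzero and
$$
\|D_k\bmod\Pi_{B_k}\|\,/\,\|D_k\|\to0 . \tag{15}
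$$
Pass to a convergent subsequence of $z_k$. Its limit has product polynomial congruent to $P_z$ modulo $\Pi_\infty$. By Lemma 2(a), the limit is equivalent to $z$.

For large $k$, apply (1) to $z_k$ with $C=F_k^\circ(0)^{-1}F^\circ(0)$. This leaves $D_k$ unchanged, and now $z_k\to z$ with $F_k^\circ(0)=F^\circ(0)$. Along a further subsequence, $(z_k-z)/\|z_k-z\|$ tends to a unit vector $(\dot F,\dot G)$ with $\dot F^\circ(0)=0$. Then
$$
D_k/\|z_k-z\|\to\dot FG+F\dot G .
$$
By (15), this limit is divisible by $\Pi_\infty$. Lemma 2(b) gives $(\dot F,\dot G)=(FC',-C'G)$ for a constant $C'$, and $\dot F^\circ(0)=0$ forces $C'=0$. This contradiction proves (14).

By (12) and (14), almost surely $\|E\|=O(B^{(R-1)\delta-\nu_y})$, with a constant that depends on $z$. The second term of (13) is then $O(B^{(p-2)\delta-\nu_y})$, which is absorbed by the first. So the first expression in (4) is achieved almost surely, and hence in probability.

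### D. Perturbations That Preserve the Answers

When $\Delta<0$, we construct a direction in which the input can move without changing the exact answers.

**Lemma 3.** *Let $\Delta<0$. There is a matrix polynomial $Q_z(x)$, with coefficients polynomial in $z$, such that $Q_z(0)$ is not identically zero and the following holds. For every real polynomial $\Pi$ of degree at most $R$, there is a polynomial vector field $\xi_\Pi(z)=(\dot F,\dot G)$ on $\mathbb R^n$, linear in $\Pi$, with*
$$
\dot FG+F\dot G=\Pi\,Q_z . \tag{16}
$$

*Proof.* If $w>\lambda$, we vary only the first $\lambda$ columns of $F$ and the first $\lambda$ rows of $G$. This reduces the problem to $w=\lambda$, where $\Delta=\lambda(R-2p+1)$ is still negative. So assume $w\le\lambda$.

As a linear system in $\mathbf H$, (6) has $2r\lambda w$ equations and $(R-1)w^2$ unknowns. Since $\Delta<0$, it has a nonzero solution over the field $\mathbb R(z)$. Clear denominators so that the solution is polynomial in $z$. Set
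$$
H=\sum_{j=0}^{R-2}H_jx^{-j-1},\qquad A=\operatorname{pp}(FH),\qquad A'=\operatorname{pp}(HG).
$$
By (6), $FH-A$ and $HG-A'$ contain only powers $x^j$ with $j\le-r-1$. Given $\Pi$, put
$$
T=\operatorname{pp}(\Pi H),\qquad \dot F=FT-\Pi A,\qquad \dot G=\Pi A'-TG .
$$
The identity $\dot F=\Pi(FH-A)-F(\Pi H-T)$ shows that $\deg\dot F\le R-r-1=p-1$. The same argument applies to $\dot G$. Expanding gives (16) with
$$
Q_z=FA'-AG ,
$$
which does not depend on $\Pi$.

Next we show that $Q_z$ is not identically zero. Consider the linear map $(\dot F,\dot G)\mapsto\dot FG+F\dot G$ at the input $F=[I_w,0]^{\mathsf T}$, $G=x^{p-1}[I_w,0]$. In its kernel, $\dot F^\circ$ is constant, $\dot G^\circ=-x^{p-1}\dot F^\circ$, and all other blocks vanish. So the kernel has dimension $w^2$. For generic $z$ the kernel is no larger, and it therefore equals $\{(FC,-CG)\}$.

Take such a $z$ with $\mathbf H\ne0$ and $F^\circ(0)$ invertible, and suppose that $Q_z=0$. For $\Pi=x^R$ we have $T=x^RH$, which is nonzero, has degree less than $R$, and vanishes at $0$. By (16), $\dot F=FC$ for a constant $C$. Hence $F(T-C)\equiv0\pmod{x^R}$, which forces $T=C$. This is a contradiction.

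Finally, choose a real $a$ such that $Q_z(a)$ is not identically zero in $z$. The substitution $\tau:x\mapsto x+a$ preserves degrees and products. Replace $Q_z$ by $\tau Q_{\tau^{-1}z}$, and $\xi_\Pi(z)$ by $\tau\xi_{\tau^{-1}\Pi}(\tau^{-1}z)$. This preserves (16) and makes $Q_z(0)$ not identically zero. ∎

Choose an entry $\sum_jq_j(z)x^j$ of $Q_z$ with $q_0\not\equiv0$. For a set $S$ of $R$ servers, write
$$
\bar\Pi=\prod_{i\in S}(x-\bar\alpha_i)=\sum_k\bar\Pi_kx^k .
$$
By (16), the flow of $\xi_{\Pi_B}$ leaves every exact answer from $S$ unchanged. Along this flow, the chosen entry of $UV$ has derivative
$$
B^{-(r+1)\delta}g_B(z),\qquad g_B(z)=\sum_{j=0}^{p-1}B^{-j\delta}q_j(z)\,\bar\Pi_{p-1-j}. \tag{17}
$$

Let $g=\lim_Bg_B$. Whether $\delta=0$ or $\delta>0$, the polynomial $g$ depends linearly on $\bar\Pi$. It equals $q_0$ if $\bar\Pi$ is replaced by $x^{p-1}$. The $R$-subsets of any $R+1$ servers give a Lagrange basis, up to scaling, of the polynomials of degree at most $R$. Hence $g\not\equiv0$ for at least one set $S$, which we now fix.

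Take $\delta=0$ and any input with $g(z)\ne0$. The flow through $z$ changes $UV$ continuously while preserving the answers from $S$. This proves part 3 of Theorem 1.

### E. Converse

**Lemma 4.** *Fix a set $S$. Let $\xi_B$ be polynomial vector fields whose degrees and coefficients are bounded in $B$. Assume the following.*

1. *The derivative of a fixed entry of $UV$ along $\xi_B$ is $B^{-a}g_B$, where $g_B$ tends to a nonzero polynomial $g$ uniformly on compact sets.*
2. *Uniformly over trajectories of bounded duration in a bounded set, only $O(B^b)$ tuples $(Y_i)_{i\in S}$ satisfy (3) at some point of the trajectory.*

*Then $\Pr(\|\hat Z-UV\|\le B^{-\nu})\to0$ for all decoders and every $\nu>a+b$.*

*Proof.* Let $\mathcal A_B\subset\mathbb R^n$ be the set of inputs for which some tuple satisfying (3) is decoded to within $B^{-\nu}$ of the product. Take a point with $g\ne0$. Around it choose concentric closed balls $\Omega_1,\Omega_2,\Omega_3$ of increasing radii, with $g\ne0$ on $\Omega_3$.

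Let $\phi_t$ be the flow of $\xi_B$. There is a $t_0>0$, independent of $B$, such that for $0\le t\le t_0$,
$$
\phi_{-t}(\Omega_1)\subset\Omega_2,\qquad \phi_t(\Omega_2)\subset\Omega_3,
$$
and the Jacobian determinant of $\phi_{-t}$ is at least $1/2$ on $\Omega_1$.

For large $B$, consider a trajectory of duration $t_0$ that starts in $\Omega_2$. The chosen entry of $UV$ is monotone along it, with speed at least a constant times $B^{-a}$. Each of the $O(B^b)$ possible decoder outputs is therefore accurate for a time $O(B^{a-\nu})$. By Fubini's theorem,
$$
\frac{t_0}{2}\operatorname{vol}(\mathcal A_B\cap\Omega_1)\le\int_0^{t_0}\operatorname{vol}\{z\in\Omega_2:\phi_t(z)\in\mathcal A_B\}\,dt=O(B^{a+b-\nu})\to0 .
$$
Since the input has a density, $\Pr(z\in\mathcal A_B\cap\Omega_1)\to0$. Countably many such balls cover $\{g\ne0\}$, which has probability one. Finitely many of them cover all but an arbitrarily small probability, so $\Pr(z\in\mathcal A_B)\to0$. ∎

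We apply Lemma 4 twice.

First, for any $\Delta$ and any $S$, move the $(1,1)$ entry of $U_p$ at unit speed. The derivative of $(UV)_{11}$ is $(V_p)_{11}$, so $a=0$. The exact answers move along a segment of length $O(B^{-(p-1)\delta})$. The number of grid tuples within distance $O(B^{-\nu_y})$ of this segment is $O(1+B^{\nu_y-(p-1)\delta})$. Hence the success probability tends to zero for every
$$
\nu>\big(\nu_y-(p-1)\delta\big)^+ .
$$

Second, let $\Delta<0$, and use the set $S$ and the field $\xi_{\Pi_B}$ from Section VII-D. By (17), $a=(r+1)\delta$. The exact answers are constant along the flow, so $b=0$. Hence the success probability tends to zero for every
$$
\nu>(R-p+1)\delta .
$$

If a precision $\nu'$ is achievable, then the success probability tends to one for every $\nu<\nu'$. So the two bounds also bound $\nu^*$. Together with Section VII-C, this proves Theorem 2. ∎
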